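\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bw}{\boldsymbol{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof that Graph Attention Cannot Separate Edges\\ in the Hard Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph attention weights each edge by looking at the features of its two endpoints. Fountoulakis, Levi, Yang, Baranwal and Jagannath showed that in the contextual stochastic block model, when the Gaussian means are close, no attention mechanism can tell intra-class edges from inter-class edges. We give a short, elementary proof of this theorem. It consists of a product identity, a variance bound and a single matching. It raises the misclassified fraction from $2\Phi_{\rm c}(\kappa)^2$ to the optimal $2\Phi(\kappa)\Phi_{\rm c}(\kappa)$, where $\kappa$ is the signal-to-noise ratio. It also applies to graphs of constant expected degree and reaches the threshold $\kappa\sim\sqrt{2\log n}$. The original statement needs one correction, since the type of edge on which a mechanism fails depends on the mechanism. We also give a short proof of the companion theorem that most coefficients of the original graph attention network are uniform up to constants.
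\end{abstract}

\section{Introduction}

A graph attention network (GAT)~\cite{GAT} replaces the uniform average of graph convolution by a weighted average, with weights computed from node features. For node classification, one hopes that these weights treat edges within a class differently from edges between classes. Fountoulakis et al.~\cite{GAR} tested this hope on the contextual stochastic block model (CSBM)~\cite{DSMM}. They found an ``easy regime'', where attention succeeds but a linear classifier already suffices, and a ``hard regime'', where every attention mechanism fails. The impossibility result \cite[Theorem~9]{GAR} is the one theorem there that applies to all architectures, and we regard it as the main theorem of that paper.

The original proof first derives the Bayes classifier of a four-component Gaussian mixture. It reduces a comparison of hyperbolic cosines to a Gaussian probability, which it evaluates in eight cases. It then splits the inter-class edges into $n/2$ matchings, applies Chernoff bounds to the size and to the error count of each, and takes union bounds. Our proof needs no Bayes classifier, no case analysis, no decomposition of the graph and no Chernoff bound. In informal terms, our contributions are these.
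\begin{enumerate}
\item The difference between the feature distributions of intra-class and inter-class pairs is a product. This bounds the error of all attention mechanisms at once, with the optimal constant (Lemma~\ref{lem:pair}).
\item Chebyshev's inequality and one matching carry the bound from a pair to the whole graph (Lemma~\ref{lem:graph}). The two lemmas give the main theorem (Theorem~\ref{thm:main}).
\item A Lipschitz estimate replaces the several pages of case analysis and dyadic decomposition in the proof of \cite[Theorem~10]{GAR} on GAT coefficients (Theorem~\ref{thm:gamma}).
\end{enumerate}

\subsection{Limitations of the setting}

As printed, \cite[Theorem~9]{GAR} says that every mechanism misclassifies many \emph{inter-class} edges. This cannot hold literally: a mechanism that declares all edges inter-class makes no such error. The proof in \cite{GAR} bounds the errors of the Bayes classifier, on inter-class edges if $p\ge q$ and on intra-class edges if $p<q$. We prove that every mechanism fails on at least one of the two types, and that the Bayes classifier fails on the type just named. Section~\ref{sec:hard} compares the statements in detail.

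As in \cite{GAR}, a mechanism may depend on all the model parameters but is fixed before the sample is drawn. An unrestricted function chosen afterwards could memorize the labels. We do not revisit the node classification results of \cite{GAR}.

\subsection{Relevant work}

The original proof is the only one of \cite[Theorem~9]{GAR} that we know. Baranwal, Fountoulakis and Jagannath \cite[Theorem~1]{BFJ} prove a bound of the same form for independent samples from an XOR mixture, again through an explicit Bayes classifier. Ma et al.~\cite{Ma} simplify the easy regime with an attention function that depends only on the sign of the product of two features. That rule is the equality case of Lemma~\ref{lem:pair}. An analogue of Theorem~\ref{thm:gamma} for Lipschitz functions of edge features appears in \cite{Edge}.

Our tools are classical. The relation between classification error and $L^1$ distance can be found in \cite{DGL}. The link between the error of a classifier and that of its product rule on pairs is used in similarity learning by Bao et al.~\cite{Bao}. Our variance bound is the usual count of overlapping pairs for a $U$-statistic~\cite{Hoeffding}, and the argument that produces a large matching is folklore. Our contribution is to notice that these tools suffice. Everything needed for the main theorem, apart from Chebyshev's inequality, is proved below.

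\section{Preliminaries}

In the CSBM, the labels $y_1,\dots,y_n$ are independent and uniform on $\{\pm1\}$, and $C_\pm=\{i:y_i=\pm1\}$ are the classes. Given the labels, all features and edges are independent. The feature $\bX_i\in\R^d$ has law $N(y_i\bmu,\sigma^2\mathbf I)$, and distinct nodes $i,j$ are adjacent with probability $p$ if $y_i=y_j$ and $q$ otherwise. Parameters may depend on $n$, and ``with high probability'' means with probability $1-o(1)$.

Let $\Phi$ be the standard normal distribution function, let $\Phi_{\rm c}=1-\Phi$, and put
\[
\kappa=\frac{\|\bmu\|}{\sigma}>0,\qquad \tau=\Phi_{\rm c}(\kappa),\qquad \eta=2\tau(1-\tau),\qquad s_i=\frac{\bmu^T\bX_i}{\|\bmu\|}.
\]
Thus $\tau$ is the probability that $s_i$ and $y_i$ have opposite signs. Since $\tau<1/2$, we have $\eta>\tau>2\tau^2$.

An \emph{attention mechanism} is any measurable $\Psi:\R^d\times\R^d\to\R$. Its attention coefficients are
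\[
\gamma_{ij}=\frac{\exp\Psi(\bX_i,\bX_j)}{\sum_{\ell\in N_i}\exp\Psi(\bX_i,\bX_\ell)},\qquad j\in N_i,
\]
where $N_i$ consists of $i$ and its neighbors. We write $L(z)=\max(z,\beta z)$, with $\beta\in[0,1)$, for the LeakyRelu function.

\section{Separation of edges}

The \emph{type} of a pair $(i,j)$ of distinct nodes is $y_iy_j$, so $+1$ means intra-class and $-1$ means inter-class. Since $\Psi$ need not be symmetric, we count each edge once in each direction.

\begin{definition}[Edge errors]
A mechanism $\Psi$ predicts the type $h(x,x')=+1$ if $\Psi(x,x')>0$, and $h(x,x')=-1$ otherwise. It misclassifies $(i,j)$ if $h(\bX_i,\bX_j)\ne y_iy_j$. Its error rate on type $t\in\{\pm1\}$ is
\[
\rho_t=\Pr[h(\bX_1,\bX_2)\ne t\mid y_1y_2=t].
\]
It separates the edges if it is positive on all edges of one type and negative on all edges of the other.
\end{definition}

In place of the condition $p,q=\Omega(\log^2n/n)$ used in \cite{GAR}, we need only the following.

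\begin{assumption}\label{ass}
$p,q\ge16/n$.
\end{assumption}

\subsection{``Easy Regime''}

We recall the positive result in order to show that the negative one is sharp. The two-layer mechanism of \cite{GAR}, with scale $R>0$, is
\begin{equation}\label{eq:mlp}
\Psi(\bX_i,\bX_j)=R\big[L(s_i+s_j)+L(-s_i-s_j)-L(s_i-s_j)-L(s_j-s_i)\big].
\end{equation}

\begin{proposition}[{cf.\ \cite[Theorem~3 and Proposition~7]{GAR}}]\label{prop:easy}
The mechanism \eqref{eq:mlp} has $\rho_+=\rho_-=\eta$, and it separates the edges with probability at least $1-n\tau$.
\end{proposition}

Indeed, $L(z)+L(-z)=(1-\beta)|z|$, so \eqref{eq:mlp} equals $R(1-\beta)(|s_i+s_j|-|s_i-s_j|)$, which has the sign of $s_is_j$. Almost surely, it errs on a pair precisely when exactly one endpoint has $y_is_i<0$. Given the labels, this has probability $\eta$. With probability at least $1-n\tau$, every node has $y_is_i>0$.

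\subsection{``Hard Regime''}\label{sec:hard}

The proof of the main theorem has two independent ingredients. The first concerns a single pair and does not involve the graph.

\begin{lemma}\label{lem:pair}
Every attention mechanism satisfies $\rho_++\rho_-\ge2\eta$.
\end{lemma}

The second concerns the graph and does not use that the features are Gaussian.

\begin{lemma}\label{lem:graph}
Under Assumption~\ref{ass}, the following hold for every mechanism and each type $t$.
\begin{enumerate}
\item With high probability, the fraction of edges of type $t$ that are misclassified is $\rho_t\pm o(1)$. If $n\rho_t\to\infty$, it is $(1\pm o(1))\rho_t$.
\item The probability that no edge of type $t$ is misclassified is at most $2e^{-n\rho_t/8}$.
\end{enumerate}
\end{lemma}

For comparison with \cite{GAR}, we note that the Bayes classifier studied there is the mechanism
\[
\Psi^*(\bX_i,\bX_j)=p\cosh\big(\kappa(s_i+s_j)/\sigma\big)-q\cosh\big(\kappa(s_i-s_j)/\sigma\big).
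\]
It is only an example for us, and we never use its optimality.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $\Psi$ be any attention mechanism. There is a type $t$, not depending on the sample, with the following properties.
\begin{enumerate}
\item With high probability, $\Psi$ misclassifies at least a fraction $\eta-o(1)$ of the edges of type $t$. If $n\tau\to\infty$, the fraction is at least $(1-o(1))\eta$.
\item With probability at least $1-2e^{-n\eta/8}$, $\Psi$ misclassifies some edge of type $t$.
\end{enumerate}
One can take $t$ to be inter-class whenever $\rho_-\ge\rho_+$. For $\Psi^*$, one can take $t$ to be inter-class if $p\ge q$ and intra-class if $p<q$.
\end{theorem}

We now check that both bounds of \cite[Theorem~9]{GAR} follow.

The first bound there is a misclassified fraction of $2\tau^2$, which the original proof obtains up to an additive $o(1)$. Part~1 gives this for all $\kappa$, because $\eta>2\tau^2$. Since $\eta/(2\tau^2)=\Phi(\kappa)/\Phi_{\rm c}(\kappa)$, part~1 also gives $2\tau^2$ with no error term for every fixed $\kappa>0$, and more generally whenever $\kappa$ is bounded away from $0$ and $n\tau\to\infty$. Proposition~\ref{prop:easy} shows that an error term is unavoidable when $n\tau\to0$. Together with Lemma~\ref{lem:graph}, it also shows that the constant $\eta$ cannot be improved.

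The second bound says that if $K>0$ and $q>K\log^2n/(n\tau^2)$, then the probability of no error is $O(n^{-8K\tau^2\log n})$. Without using this hypothesis on $q$, part~2 bounds that probability by
\[
2e^{-n\eta/8}\le 2e^{-n\tau^2/4}\le2n^{-8K\tau^2\log n}\qquad\text{whenever } K\le\frac{n}{32\log^2n}.
\]
For large $n$ this covers every constant $K$, as well as the choice $K=\log^2n$ made in \cite{GAR}. For $\Psi^*$, Appendix~\ref{app:K} allows $K$ to grow arbitrarily.

Lemma~\ref{lem:graph} also shows when the printed wording, with inter-class edges only, is valid. Fix $\kappa$ and $\Psi$. If $\rho_->2\tau^2$, both printed conclusions follow as above. If $\rho_-<2\tau^2$, the first one is false.

\begin{corollary}\label{cor:threshold}
Under Assumption~\ref{ass}, any mechanism separates the edges with probability at most $4e^{-n\tau/8}$. This tends to $0$ if $\kappa\le(1-\delta)\sqrt{2\log n}$ for a constant $\delta>0$. If $\kappa\ge\sqrt{2\log n}$, then \eqref{eq:mlp} separates the edges with high probability.
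\end{corollary}

This threshold is announced in the text of \cite{GAR}, although the hypothesis $q>K\log^2n/(n\tau^2)$ of the theorem there can hold only for $\kappa<\sqrt{\log n}$ when $n$ is large.

Finally, we turn to the original GAT mechanism~\cite{GAT},
\begin{equation}\label{eq:gat}
\Psi(\bX_i,\bX_j)=L(a_1\bw^T\bX_i+a_2\bw^T\bX_j+b).
\end{equation}
The next statement is \cite[Theorem~10]{GAR}, under a weaker density condition than its original proof uses.

\begin{theorem}\label{thm:gamma}
Suppose that $\kappa$, $\sigma$, $\|\bw\|$ and $|a_2|$ are bounded and that $n\min(p,q)\to\infty$. With high probability, all but $o(n)$ nodes $i$ have the following property under \eqref{eq:gat}: in each of $N_i\cap C_+$ and $N_i\cap C_-$, at least $9/10$ of the nodes $j$ satisfy $\gamma_{ij}=\Theta(1/|N_i|)$.
\end{theorem}

The idea is that $L$ is $1$-Lipschitz. After a common factor is cancelled, the weight of a neighbor is controlled by that neighbor's feature alone. All remaining proofs are in the appendix.

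\section{Conclusion and future work}

The failure of attention in the hard regime comes from one identity: the best possible correlation with the type of a pair is the square of the best possible correlation with the label of a node. The graph only supplies enough nearly independent pairs. Mechanisms that score an edge from already convolved features, such as that of \cite{CAT}, fall outside this argument. It would be useful to have an equally direct lower bound for them.

\appendix

\section{Proofs}

Sections~\ref{app:pair}--\ref{app:main} contain the entire proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Let $f_\pm$ be the density of $N(\pm\bmu,\sigma^2\mathbf I)$ and let $g=(f_+-f_-)/2$. The function $g$ is odd, and it is positive exactly where $\bmu^Tx>0$. Hence $\int|g|=\Phi(\kappa)-\Phi_{\rm c}(\kappa)=1-2\tau$. The two types are equally likely, so summing over the four values of $(y_1,y_2)$ gives
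\[
1-\rho_+-\rho_-=\Ex[y_1y_2\,h(\bX_1,\bX_2)]=\iint h(x,x')\,g(x)\,g(x')\,dx\,dx'\le(1-2\tau)^2=1-2\eta.
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}

Let $r=p$ if $t=+1$ and $r=q$ if $t=-1$. Draw a graph $H$ on the $n$ nodes, independent of the labels and features, in which each edge is present independently with probability $r$. We may take the CSBM edges of type $t$ to be the edges of $H$ of type $t$.

Call $(i,j)$ \emph{bad} if it has type $t$ and is misclassified. This event has probability $\rho_t/2$ and depends only on the labels and features of $i$ and $j$. Let $I_{ij}$ indicate that $(i,j)$ is a bad edge of $H$. Then $Z=\sum_{i\ne j}I_{ij}$ counts the misclassified edges of type $t$, and $\Ex Z=m\rho_t$, where $m=n(n-1)r/2$.

\medskip\noindent\emph{Part 1.} Indicators of disjoint pairs are independent. Each $(i,j)$ shares both nodes with two ordered pairs, itself included. It shares exactly one node with fewer than $4n$ pairs $(k,\ell)$. For these, $\Ex[I_{ij}I_{k\ell}]\le r\,\Ex I_{ij}$, because the presence of $\{k,\ell\}$ in $H$ is independent of $I_{ij}$. Therefore
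\[
\Var Z\le(2+4nr)\,\Ex Z,\qquad\text{and so}\qquad \Var(Z/m)\le\frac{12\rho_t}{n-1}.
\]
By Chebyshev's inequality, with high probability $Z/m=\rho_t\pm o(1)$, and $Z/m=(1\pm o(1))\rho_t$ if $n\rho_t\to\infty$. The same estimate for the constant prediction $h\equiv-t$ shows that there are $(1\pm o(1))m$ edges of type $t$. Dividing proves part~1.

\medskip\noindent\emph{Part 2.} If a maximal matching of $H$ has fewer than $n/4$ edges, then the unmatched nodes number more than $n/2$ and span no edge. Since $n\ge nr\ge16$, such a set exists with probability at most
\[
2^n(1-r)^{n(n-2)/8}\le2^ne^{-2(n-2)}\le e^{-n}.
\]
Otherwise, condition on $H$ and fix a matching with at least $n/4$ edges, each given a direction. These edges are disjoint, so they are bad independently, each with probability $\rho_t/2$. Hence
\[
\Pr[Z=0]\le e^{-n}+(1-\rho_t/2)^{n/4}\le2e^{-n\rho_t/8},
\]
which proves part~2. \qed

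\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:graph} and $\eta>\tau$, both conclusions hold for any type with $\rho_t\ge\eta$. By Lemma~\ref{lem:pair}, a type with the larger error rate qualifies.

If $p\ge q$, then $\Psi^*>0$ whenever $s_is_j>0$. So $\Psi^*$ almost surely makes every inter-class error that \eqref{eq:mlp} makes, and $\rho_-\ge\eta$. If $p<q$, then $\Psi^*<0$ whenever $s_is_j<0$, and in the same way $\rho_+\ge\eta$. \qed

\subsection{The Bayes classifier with arbitrary \texorpdfstring{$K$}{K}}\label{app:K}

This remark is needed only if $K$ grows as fast as $n/\log^2n$. Let $p\ge q>K\log^2n/(n\tau^2)$. Except with probability $2^{1-n}$, both classes are nonempty. Condition on the labels, choose one node in each class, and condition on the features of these two nodes.

Consider any other node $j$, and let $i$ be the chosen node of the opposite class. With probability at least $q\tau$, independently over $j$, the nodes $i,j$ are adjacent and $s_is_j>0$. In that case $\Psi^*$ misclassifies the inter-class edge $(i,j)$. As $\tau<1/2$, the probability of no inter-class error is at most
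\[
2^{1-n}+(1-q\tau)^{n-2}\le6e^{-nq\tau}\le6e^{-8nq\tau^4}\le6n^{-8K\tau^2\log n}.
\]
For $p<q$, pair $j$ with the chosen node of its own class and require $s_is_j<0$. This gives the same statement for intra-class edges, with $p$ in place of $q$.

\subsection{Proof of Corollary~\ref{cor:threshold}}

If $\Psi$ separates the edges, then $\Psi$ or $-\Psi$ misclassifies no edge. Apply part~2 of Theorem~\ref{thm:main} to both and use $\eta>\tau$. Next, $\Phi_{\rm c}$ is decreasing and $\Phi_{\rm c}(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$. Thus $n\tau\to\infty$ in the first range of $\kappa$. In the second range $n\tau\to0$, and Proposition~\ref{prop:easy} applies. \qed

\subsection{Proof of Theorem~\ref{thm:gamma}}

Let $V_j=\exp|a_2\bw^T\bX_j|$. Given the labels and the graph, the variables $a_2\bw^T\bX_j$ are independent Gaussians with bounded means and variances. So the $V_j$ are conditionally independent, with second moments at most $B^2$ for some constant $B$.

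Call $i$ \emph{good} if $\sum_{j\in S}V_j\le2B|S|$ for both $S=N_i\cap C_+$ and $S=N_i\cap C_-$. By Chebyshev's inequality, each condition fails with conditional probability at most $1/\max(1,|S|)$. The size $|S|$ stochastically dominates $\mathrm{Bin}(n-1,\min(p,q)/2)$, which tends to infinity in probability. Hence the expected number of nodes that are not good is $o(n)$. By Markov's inequality, with high probability all but $o(n)$ nodes are good.

Fix a good node $i$ and set
\[
\omega_j=\exp\big(\Psi(\bX_i,\bX_j)-L(a_1\bw^T\bX_i+b)\big),\qquad\text{so that}\qquad\gamma_{ij}=\frac{\omega_j}{\sum_{\ell\in N_i}\omega_\ell}.
\]
Since $L$ is $1$-Lipschitz, $1/V_j\le\omega_j\le V_j$. The Cauchy--Schwarz inequality then gives
\[
\frac{|N_i|}{2B}\le\frac{|N_i|^2}{\sum_{\ell\in N_i}V_\ell}\le\sum_{\ell\in N_i}\frac1{V_\ell}\le\sum_{\ell\in N_i}\omega_\ell\le2B|N_i|.
\]
Because $i$ is good, at least $9/10$ of the nodes $j$ in each set $N_i\cap C_\pm$ have $V_j\le20B$. Each such $j$ satisfies $1/(40B^2)\le|N_i|\,\gamma_{ij}\le40B^2$. \qed

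\end{document}
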